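# The Sum-of-Ratios Problem with One Analytic Ratio: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund and Jarre proved that minimizing a linear function plus one convex-concave fraction is $\mathcal{NP}$-complete. Their numerator has exponentially many linear pieces, and other hardness proofs use the faces of a polytope. We show that neither kinks nor faces are needed. Fix a real-analytic function $\varphi$ that has a positive definite Hessian on a box and can be evaluated in polynomial time. Let the numerator be an affine function plus a positive combination of copies of $\varphi$ with affine arguments in that box. The denominator is a single variable, and the tolerance is encoded in binary. We consider instances in which fixing the denominator always leaves a convex problem without active constraints. If $\varphi$ satisfies one of two explicit fourth-order differential inequalities, these instances can be solved in polynomial time. For every other $\varphi$, the problem is $\mathcal{NP}$-complete. For univariate $\varphi$, the two inequalities say that $\varphi''$ or $(\varphi'')^{-2}$ is concave.

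**Key words:** Fractional programming, Sum of ratios, Analytic convex function, $\mathcal{NP}$-completeness, Complexity dichotomy

## 1. Introduction

The ratio of a nonnegative convex function and a positive concave function is quasi-convex, and it can be minimized by convex programming. This property is lost as soon as a linear term is added. Surveys of the resulting *sum-of-ratios problems* and their applications are given by Schaible and Shi (2003) and Shen and Yu (2025).

Freund and Jarre (2001, Theorem 2) showed that one ratio already leads to $\mathcal{NP}$-completeness. Their objective is $f(x)/x-x$ on an interval, where the convex function $f$ has a breakpoint for each subset of the items of a knapsack problem. Matsui (1996) obtained $\mathcal{NP}$-hardness with affine data over a polyhedron. The related problem of minimizing a quadratic with one negative eigenvalue is $\mathcal{NP}$-hard over polyhedra (Pardalos and Vavasis, 1991), and even over a simplex or a box (Chen and Xia, 2026). These results concern high accuracy. For a fixed number of linear ratios, there are approximation schemes with running time polynomial in $1/\epsilon$ (Depetrini and Locatelli, 2011).

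All these reductions draw their combinatorial structure from kinks or from the faces of a polyhedron. Numerators in applications, however, are often built from one smooth function, such as a power, a logarithm, or an entropy. Some smooth functions, like $e^t$, can imitate constraints if their arguments are allowed to become very large. This device is not available when the arguments stay in a fixed compact set, and we know of no earlier classification in that setting. In this paper, we determine for which analytic functions the theorem of Freund and Jarre continues to hold there.

We study the problem

$$\text{minimize}\quad h(x)+\frac{f(x)}{x_1}\qquad\text{subject to}\quad x\in\mathcal S:=[r_-,r_+]\times[-1,1]^{n-1}, \tag{1}$$

where $0<r_-<r_+$, the function $h$ is affine, and

$$f(x)=f_0(x)+\sum_{i=1}^m w_i\,\varphi(A_ix+b_i),\qquad f_0\text{ affine},\quad w_i>0. \tag{2}$$

The function $\varphi$ is fixed. The dimension $n$ and the rational data $r_\pm,h,f_0,w_i,A_i,b_i$ form the input. Unless stated otherwise, we assume the following.

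ASSUMPTION 1. *The set $K\subset\mathbb R^d$ is a fixed full-dimensional compact box with rational vertices. The function $\varphi$ is real-analytic near $K$, and its Hessian is positive definite on $K$. For rational $t\in K$, the value $\varphi(t)$ can be computed to accuracy $2^{-\nu}$ in time polynomial in $\nu$ and the coding length of $t$. The matrix $\sum_iA_i^TA_i$ is nonsingular, and for all $x\in\mathcal S$, we have $A_ix+b_i\in K$ and $f(x)\geqslant0$.*

In Section 2, we state the classification and treat the polynomial cases. In Section 3, we prove $\mathcal{NP}$-completeness in all other cases. Section 4 contains concluding remarks.

## 2. Sum of one analytic fraction and an affine function

Like Freund and Jarre (2001), we parameterize the problem by the value of the denominator. For $r\in[r_-,r_+]$, let

$$x(r):=\arg\min\Big\{h(x)+\frac{f(x)}r\;\Big|\;x\in\mathcal S,\ x_1=r\Big\}, \tag{3}$$

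and let $q(r)$ be the optimal value. The subproblem (3) is strictly convex, and (1) amounts to minimizing $q$.

We call an instance *interior* if $|x_j(r)|<1$ for all $j\geqslant2$ and all $r$. In such an instance, the bounds on $x_2,\dots,x_n$ are never active.

**Problem $P(\varphi,K)$:**
An interior instance of (1) and rational numbers $\gamma$ and $\epsilon>0$ are given in binary. The task is to distinguish the case $\min q\leqslant\gamma$ from the case $\min q\geqslant\gamma+\epsilon$.

This is a promise problem, so an algorithm need not check that the instance is interior. It belongs to $\mathcal{NP}$, since a rational point close to a minimizer is a certificate.

We write derivatives as multilinear forms. Consider the two conditions

$$\varphi''''(t)[u,u,u,u]\leqslant0\quad\text{for all }t\in K,\ u\in\mathbb R^d, \tag{A}$$

$$\varphi''(t)[v,v]\cdot\varphi''''(t)[u,u,u,u]\geqslant3\big(\varphi'''(t)[u,u,v]\big)^2\quad\text{for all }t\in K,\ u,v\in\mathbb R^d. \tag{B}$$

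For $d=1$, condition (A) says that $\varphi''$ is concave, and (B) says that $(\varphi'')^{-2}$ is concave. Our main result is the following.

THEOREM 2. *Let Assumption 1 be satisfied.*

(a) *If* (A) *or* (B) *holds, then an $\epsilon$-optimal point of an interior instance can be computed in time polynomial in the coding length and $\log(1/\epsilon)$. In particular, $P(\varphi,K)$ is solvable in polynomial time.*

(b) *If neither* (A) *nor* (B) *holds, then $P(\varphi,K)$ is $\mathcal{NP}$-complete, even for $h(x)=-x_1$ and $[r_-,r_+]=[1,3]$.*

REMARK 3. Part (b) keeps the denominator and the linear term of Freund and Jarre. Their exponentially many linear pieces are replaced by polynomially many copies of $\varphi$, at the price of additional variables. Minimizing over these variables gives their univariate problem again, now with a real-analytic convex numerator.

Part (b) applies to $e^t$, $-\log t$, and $t\log t$ on every interval $K$ in the interior of their domains, however short. For $\varphi(t)=t^\kappa$ with $\kappa>1$ and $K\subset(0,\infty)$, part (a) applies if $3/2\leqslant\kappa\leqslant3$, and part (b) applies otherwise. The two polynomial classes cannot be mixed: $\varphi(t_1,t_2)=t_1^3+t_2^{3/2}$ falls under (b).

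Among functions that are convex and analytic on the whole space, only quadratics escape hardness.

COROLLARY 4. *Instead of Assumption 1, suppose that $\varphi:\mathbb R^d\to\mathbb R$ is convex, real-analytic, and can be evaluated in polynomial time on each fixed box. If $\varphi$ is not a polynomial of degree at most two, then it is $\mathcal{NP}$-hard to compute*

$$\inf\{f(x)/x_1-x_1\mid x\in\mathbb R^n,\ 1\leqslant x_1\leqslant3\}$$

*for $f$ of the form* (2), *up to a tolerance given in binary. In particular, this holds for $\varphi(t)=t^4$.*

*Proof.* Restrict $\varphi$ to a rational line on which its third derivative does not vanish identically. We may then assume that $d=1$.

Suppose first that $\varphi''$ has no zero. A positive concave function on $\mathbb R$ is constant, so neither $\varphi''$ nor $(\varphi'')^{-2}$ is concave. Hence (A) and (B) fail on a sufficiently large interval $K$.

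If $\varphi''$ has a zero $t_0$, its order is an even number $2j$. Just to the right of $t_0$, we have $\varphi''>0$ and $\varphi''''>0$, and $\varphi''\varphi''''/(\varphi''')^2$ is close to $(2j-1)/(2j)<3$. We choose $K$ there.

Now apply Theorem 2(b). Since $f$ is convex on $\mathbb R^n$, deleting the inactive bounds does not change $q$. □

### 2.1. A FOURTH-ORDER PROPERTY OF THE FUNCTION $q$

Set $\Phi(x):=f(x)+x_1h(x)$ and $V(r):=rq(r)=\Phi(x(r))$. For an interior instance, $x(r)$ and $V(r)$ are analytic by the implicit function theorem. The calculation below is the classical elimination of passive coordinates in stability theory (see Thompson and Hunt, 1973).

LEMMA 5. *For an interior instance, $V''$ is concave if* (A) *holds, and convex if* (B) *holds.*

*Proof.* For every vector $p$ with $p_1=0$, we have $\Phi'(x(r))[p]=0$. Differentiating twice with respect to $r$ gives

$$\Phi''[x',p]=0,\qquad\Phi'''[x',x',p]+\Phi''[x'',p]=0. \tag{4}$$

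The first components of $x''$, $x'''$, and $x''''$ vanish. The chain rule therefore yields

$$V''=\Phi''[x',x'],\qquad V''''=\Phi''''[x',x',x',x']+6\Phi'''[x',x',x'']+3\Phi''[x'',x'']. \tag{5}$$

The quadratic $x_1h(x)$ contributes to none of the three terms of $V''''$. Put $u_i:=A_ix'$ and $v_i:=A_ix''$, and evaluate derivatives of $\varphi$ at $A_ix(r)+b_i$. Then

$$V''''=\sum_iw_i\big(\varphi''''[u_i,u_i,u_i,u_i]+6\varphi'''[u_i,u_i,v_i]+3\varphi''[v_i,v_i]\big).$$

Under (B), the first and last terms in each bracket are nonnegative, and twice their geometric mean is at least the absolute value of the middle term. Hence $V''''\geqslant0$.

On the other hand, (4) with $p=x''$ turns (5) into

$$V''''=f''''[x',x',x',x']-3f''[x'',x''],$$

and this is nonpositive under (A). □

### 2.2. A POLYNOMIAL-TIME METHOD

We use the following fact (Grötschel et al., 1988, Section 4.3). A convex Lipschitz function on a rational box, given by arbitrarily accurate function values, can be minimized up to $\delta$ in time polynomial in the coding length of the box, the logarithm of the Lipschitz bound, and $\log(1/\delta)$.

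Let $\ell$ be the coding length of the instance. The eigenvalues of $f''$ on $\mathcal S$ lie between $2^{-\mathrm{poly}(\ell)}$ and $2^{\mathrm{poly}(\ell)}$. Hence $x(r)$ and $q(r)$ can be computed to any number of digits in polynomial time. The same holds for $V''(r)$, by (4) and (5), with $\varphi''$ obtained from difference quotients. Moreover, $q$ and $V''$ have Lipschitz constants $2^{\mathrm{poly}(\ell)}$.

Set $W:=V''$ if (A) holds, and $W:=-V''$ otherwise. In the situation of Theorem 2(a), $W$ is concave.

ALGORITHM 6. (Interior instances under (A) or (B).)

INPUT. *An interior instance and a tolerance $\delta>0$.*

Step 1. *Find $r_0$ with $W(r_0)\geqslant\max W-\delta$.*

Step 2. *Bisect each of $[r_-,r_0]$ and $[r_0,r_+]$ until its length is at most $\delta$. At each midpoint, compute $W$ with error at most $\delta$. If the result is negative, keep the half nearer to $r_0$. Otherwise, keep the other half.*

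Step 3. *The parts discarded after nonnegative results form at most two intervals, and so do those discarded after negative results. On the former if $W=V''$, and on the latter if $W=-V''$, minimize $q(r)+\delta r$ up to $\delta$ as a function of $1/r$.*

Step 4. *Evaluate $q$ up to $\delta$ at these minimizers, at the endpoints of all intervals in Step 3, and at the endpoints of the two final intervals of Step 2. Return the best point.*

*Proof of Theorem 2(a).* If $r'$ lies between $r$ and $r_0$, concavity gives

$$W(r')\geqslant\min\{W(r),W(r_0)\}\geqslant W(r)-\delta.$$

Thus $W\leqslant2\delta$ on the parts discarded after negative results, and $W\geqslant-2\delta$ on the other discarded parts.

For any smooth $U$, the second derivative of $s\mapsto sU(1/s)$ is $s^{-3}U''(1/s)$. On an interval where $V''\geqslant-2\delta$, the function $q(r)+\delta r$ is therefore convex in $1/r$. These are the intervals searched in Step 3. On an interval where $V''\leqslant2\delta$, the function $q(r)-\delta r$ is concave in $1/r$, and so it is minimized at an endpoint.

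The two remaining intervals have length at most $\delta$. Consequently, the returned point $r$ minimizes $q$ up to $2^{\mathrm{poly}(\ell)}\delta$. We choose $\delta=2^{-\mathrm{poly}(\ell)}\epsilon$ and output a sufficiently accurate approximation of $x(r)$. □

## 3. $\mathcal{NP}$-completeness

Throughout this section, both (A) and (B) fail. We first show how to imitate the functions $\Lambda s^2\pm s^4$ by copies of $\varphi$. The error has to be a high power of $1/\Lambda$, with an exponent that grows with the size of the instance. Rescaling a Taylor expansion of fixed order does not achieve this, so we cancel all unwanted Taylor coefficients up to an even order $D\geqslant20$.

### 3.1. BLOCKS AND THEIR VALUE FUNCTIONS

Violation of (A) or (B) is an open condition. We can therefore fix rational data $(t^+,u^+)$ violating (A) and $(t^-,u^-,v^-)$ violating (B), with $t^\pm$ in the interior of $K$. Write

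$$\varphi_t(z):=\varphi(t+z)-\varphi(t)-\varphi'(t)[z].$$

After moving $t^+$ slightly in the direction $u^+$, we may assume that

$$\psi(s):=\varphi_{t^+}(su^+)=\alpha s^2+\beta s^3+O(s^4),\qquad\alpha>0,\quad\beta\neq0. \tag{6}$$

A quantity is called *moderate* if its absolute value is at most $2^{P(D)}$, where $P$ is a polynomial that depends only on $\varphi$ and $K$. Products of polynomially many moderate quantities with a common bound are moderate. A *small* parameter is a number $2^{-P(D)}$, where the integer polynomial $P$ is large enough compared with all polynomials fixed before. Only a constant number of these choices are nested.

A real number is *computable* if it can be approximated to $\nu$ digits in time polynomial in $D$ and $\nu$. By divided differences, the Taylor coefficients of $\varphi$ at $t^\pm$ up to order $D+1$ are computable (cf. Ko and Friedman, 1988). We calculate with such numbers exactly and round only at the end.

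A *block* is a function of a scalar $s$ and a vector $y$ that is a nonnegative combination of terms of two kinds:

- squares of linear forms in $(s,y)$;
- functions $\varphi_{t^\pm}$ composed with linear maps of $(s,y)$.

We require that the numbers of variables and terms be polynomial in $D$, that all coefficients be moderate and computable, and that the Hessian with respect to $y$ at the origin have a moderate inverse. The vector $y$ may be absent.

A block $F$ is convex on the set where all arguments of $\varphi$ lie in $K$, and it vanishes at the origin together with its gradient. Its *value function* is

$$\widehat F(s):=\min_yF(s,y).$$

Adding blocks with disjoint $y$-variables adds their value functions.

We need a standard quantitative form of the implicit function theorem.

LEMMA 7. *There is an absolute constant $c_0$ with the following property. Let $M\geqslant2$, and let $\Psi(\xi,\zeta)$ be a holomorphic function of at most $M$ variables that is real at real points. Suppose that $|\Psi|\leqslant M$ on the polydisc of radius $1/M$ about the origin, that $\nabla_\zeta\Psi(0,0)=0$, and that $H:=\nabla^2_\zeta\Psi(0,0)$ satisfies $\|H^{-1}\|_\infty\leqslant M$. Then the equation $\nabla_\zeta\Psi(\xi,\zeta)=0$ has a holomorphic solution $\zeta(\xi)$ for $\|\xi\|_\infty<M^{-c_0}$. This solution is real for real $\xi$, and it satisfies $\zeta(0)=0$ and $\|\zeta(\xi)\|_\infty<1/M$.*

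*Proof.* By Cauchy's estimates, all derivatives of order at most three are bounded by $M^{O(1)}$ on the polydisc of half the radius. The map $\zeta\mapsto\zeta-H^{-1}\nabla_\zeta\Psi(\xi,\zeta)$ and its $\zeta$-derivative vanish at the origin. For suitable constants $c_0>c_1>1$, it is therefore a contraction of $\{\|\zeta\|_\infty\leqslant M^{-c_1}\}$ into itself whenever $\|\xi\|_\infty<M^{-c_0}$. The iterates starting from $\zeta=0$ are holomorphic and converge uniformly. □

For a block, a real critical point in $y$ is the minimizer. Thus the minimizer $y(s)$ and the value function extend holomorphically, with moderate bounds, to a disc whose radius has a moderate reciprocal. Their Taylor coefficients up to order $D$ are moderate. These coefficients are also computable: when the iteration in the proof is carried out on truncated power series, each step fixes one more coefficient and amplifies errors by a moderate factor.

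We denote the coefficient of $s^k$ by $[s^k]$.

### 3.2. PRESCRIBING TAYLOR COEFFICIENTS

The first step is to show that each even coefficient can have either sign.

LEMMA 8. *For each even $k$ with $4\leqslant k\leqslant D$ and each $\sigma\in\{1,-1\}$, a block $F$ with $\sigma\,[s^k]\widehat F\geqslant1$ can be constructed in polynomial time.*

*Proof.* Let $k=4$. For $\sigma=1$, a multiple of $\psi$ will do. For $\sigma=-1$, consider

$$F(s,y)=\varphi_{t^-}(su+yv)+\varphi_{t^-}(-su+yv),\qquad u=u^-,\quad v=v^-.$$

The minimizer is even in $s$, so it is $O(s^2)$. For $y=O(s^2)$, we have

$$F=\varphi''[u,u]s^2+\varphi''[v,v]y^2+\varphi'''[u,u,v]s^2y+\tfrac1{12}\varphi''''[u,u,u,u]s^4+O(s^6).$$

Hence

$$[s^4]\widehat F=\frac{\varphi''[v,v]\,\varphi''''[u,u,u,u]-3\varphi'''[u,u,v]^2}{12\,\varphi''[v,v]}<0,$$

and a multiple of $F$ has the required property.

Now let $k=2l+2$ with $l\geqslant2$. Set $\tau_i:=i/(2\alpha l)$ and

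$$F_0(s,y):=\sum_{i=1}^l\Big(\tau_i\psi(y_i)+\big(\tfrac12-\alpha\tau_i\big)y_i^2+\tfrac12(y_i-2s)^2\Big).$$

This is a block whose $y$-Hessian at the origin is $2I$. Its minimizer $y(s)$ satisfies

$$y_i=s+\tau_i\chi(y_i),\qquad\chi(s):=\alpha s-\tfrac12\psi'(s)=-\tfrac32\beta s^2+O(s^3).$$

Lagrange's inversion formula gives

$$y_i(s)=s+\sum_{j\geqslant1}\frac{\tau_i^j}{j!}\frac{d^{j-1}}{ds^{j-1}}\chi(s)^j.$$

Here the coefficient of $\tau_i^j$ is

$$\frac{(2j)!}{j!\,(j+1)!}\big(-\tfrac32\beta\big)^js^{j+1}+O(s^{j+2}).$$

The $\tau_i$ are equally spaced, so a finite difference of order $j-1$ with respect to $i$ annihilates all powers of $\tau_i$ below the $(j-1)$-st. Normalizing these differences for $j=2$ and $j=l$, we obtain linear forms $L_2$ and $L_l$ with moderate, computable coefficients such that

$$L_j(y(s))=s^j+s^{j+1}E_j(s),\qquad j\in\{2,l\}.$$

The functions $E_j$ are holomorphic and moderate on a disc whose radius has a moderate reciprocal.

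For parameters $|\delta|\leqslant1$ and $\rho>0$, define

$$F(s,y):=F_0(s,y)+\rho^{k-1}\psi\Big(\delta\big(\rho^{-2}L_2(y)+\rho^{-l}L_l(y)\big)\Big).$$

Substitute $s=\rho\xi$ and $y=y(\rho\xi)+\rho^{l+1}\zeta$. The argument of the last $\psi$ becomes $\delta(\xi^2+\xi^l+\rho Z)$, where

$$Z:=\xi^3E_2(\rho\xi)+\xi^{l+1}E_l(\rho\xi)+\rho^{l-2}L_2(\zeta)+L_l(\zeta).$$

Since $y(\rho\xi)$ is a critical point of $F_0(\rho\xi,\cdot)$, Taylor's formula gives

$$F=\widehat F_0(\rho\xi)+\rho^{k-1}\psi\big(\delta(\xi^2+\xi^l)\big)+\rho^k\,\Psi(\rho,\xi,\zeta), \tag{7}$$

with

$$\begin{aligned}\Psi:={}&\int_0^1(1-t)\,\nabla_y^2F_0\big(\rho\xi,\,y(\rho\xi)+t\rho^{l+1}\zeta\big)[\zeta,\zeta]\,dt\\&+\delta Z\int_0^1\psi'\big(\delta(\xi^2+\xi^l+t\rho Z)\big)\,dt.\end{aligned}$$

The function $\Psi$ is holomorphic in $(\rho,\xi,\zeta)$ near the origin, and $\Psi(0,0,\zeta)=\zeta^T\zeta$. It satisfies the hypotheses of Lemma 7 with parameter vector $(\rho,\xi)$ and a moderate $M$. By Cauchy's estimate, the coefficient of $\xi^k$ in its critical value has a moderate bound that is uniform for all sufficiently small $\rho$.

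For real $\rho>0$ and real $\xi$ near zero, this critical point corresponds to the minimizer of $F(\rho\xi,\cdot)$. Comparing coefficients of $\xi^k$ in (7), we get

$$[s^k]\widehat F=\frac{a(\delta)}\rho+R,\qquad a(\delta):=[\xi^k]\,\psi\big(\delta(\xi^2+\xi^l)\big),$$

where $R$ has a moderate bound independent of $\rho$ and $\delta$.

The polynomial $(\xi^2+\xi^l)^2$ has degree less than $k$, whereas $[\xi^k](\xi^2+\xi^l)^3\geqslant3$. By (6), the polynomial $a(\delta)$ thus begins with a term in $\delta^3$ whose coefficient has the sign of $\beta$ and absolute value at least $3|\beta|$. Its other coefficients are moderate. We choose $|\delta|$ small, with $\sigma\beta\delta>0$, and then choose $\rho$ small. This gives $\sigma[s^k]\widehat F\geqslant1$. The $y$-Hessian of $F$ at the origin is at least $2I$, so $F$ is a block. □

Lemma 8 bounds the remaining coefficients only crudely. Combining its blocks at widely different scales nevertheless cancels them exactly.

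LEMMA 9. *Let $\Lambda_0$ be a constant. In polynomial time, one can construct a moderate integer $\Lambda\geqslant\Lambda_0$ and blocks $G_\sigma$, $\sigma=\pm1$, with the following properties. For $|s|\leqslant1$ and $\|y\|_\infty\leqslant1$, all arguments of $\varphi$ lie in a fixed compact subset of the interior of $K$. For $|s|\leqslant1$, the minimizer of $G_\sigma(s,\cdot)$ satisfies $\|y\|_\infty\leqslant1/2$, and*

$$\big|\widehat G_\sigma(s)-\Lambda s^2-\sigma s^4\big|\leqslant\Lambda^{-D/4}. \tag{8}$$

*Proof.* Let $j$ and $k$ range over $4,6,\dots,D$. Replace each block of Lemma 8 by $F(s,y)+F(-s,y')$ and normalize. This gives blocks $F_k^\pm$ with even value functions and $[s^k]\widehat F_k^\pm=\pm1$.

Let $\Gamma$ be a moderate integer bound for all $|[s^j]\widehat F_k^\pm|$, and put $B:=20D\Gamma$. The value function of the block

$$B^{-k^2}F_k^\pm(B^{2k}s,y) \tag{9}$$

has $j$-th coefficient $B^{j^2}T^\pm_{jk}$, where

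$$T^\pm_{jk}:=B^{-(j-k)^2}\,[s^j]\widehat F_k^\pm.$$

By the choice of $B$, we have $\|T^\pm\mp I\|_\infty\leqslant1/20$.

Let $\mathbf 1$ be the vector of ones and $e_4$ the unit vector with index $4$. Set $p^-:=2\cdot\mathbf 1$, and define $p^+$ by

$$T^+p^++T^-p^-=\sigma e_4.$$

Then $\|p^+\|_\infty\leqslant4$ and $\|p^+-2\cdot\mathbf 1-\sigma e_4\|_\infty\leqslant(4+2)/20$. In particular, all components of $p^+$ exceed $1/2$.

Adding the blocks (9) with the positive weights $B^{-16}p_k^\pm$ therefore gives a block $F$. Its value function is even, and its coefficients of orders $4,6,\dots,D$ are $\sigma,0,\dots,0$. By Lemma 7 and the Schwarz lemma, there is a moderate $M$ such that

$$|\widehat F(s)-Cs^2-\sigma s^4|\leqslant M|s|^D,\qquad\|y(s)\|_\infty\leqslant M|s|\qquad\text{for }|s|\leqslant1/M,$$

where $0\leqslant C\leqslant M$.

Finally, choose a small $\eta$, the same for both signs. Put $\Lambda:=\eta^{-3}$ and

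$$G_\sigma(s,y):=\eta^{-4}F(\eta s,\sqrt\eta\,y)+(\Lambda-C\eta^{-2})s^2.$$

On the unit cube, the arguments of $\varphi$ differ from $t^\pm$ by at most a moderate multiple of $\sqrt\eta$. The minimizer has norm at most $M\sqrt\eta\leqslant1/2$. The error in (8) is at most $M\eta^{D-4}\leqslant\eta^{3D/4}$, since $D\geqslant20$ and $M\eta\leqslant1$. □

### 3.3. THE REDUCTION

We start from the following $\mathcal{NP}$-complete problem (Garey and Johnson, 1979).

**3-satisfiability:**
A conjunction of $J$ clauses is given, each a disjunction of three literals. The task is to decide whether some truth assignment satisfies all clauses.

Two ingredients of the reduction have precedents. Plaisted (1984) encoded satisfiability in univariate polynomials of exponential degree, and Perrucci and Sabia (2007) used Chebyshev polynomials for this purpose. The simulation of a circuit by penalties with rapidly decreasing weights appears, for example, in Fearnley et al. (2024).

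*Proof of Theorem 2(b).* We first encode the formula by a polynomial in one variable $z_0\in[-1,1]$. Let $\kappa$ be the least positive integer with $1-\cos(\pi/2^\kappa)\leqslant1/(50J)$, and let $T$ be the $\kappa$-fold iterate of $a\mapsto2a^2-1$. Since $T(\cos\vartheta)=\cos(2^\kappa\vartheta)$, the function $T$ maps both $[\cos(\pi/2^\kappa),1]$ and its negative onto $[-1,1]$.

Associate with the Boolean variables the numbers $a_1:=z_0$ and $a_{i+1}:=T(a_i)$. Given any assignment, we can choose preimages backwards to find a $z_0$ for which every $a_i$ is within $1/(50J)$ of $1$ or $-1$, according as the $i$-th variable is true or false.

Assign the number $(1-a_i)/2$ to the $i$-th variable and $(1+a_i)/2$ to its negation. For each clause $\mathcal C$, let $\pi_{\mathcal C}\in[0,1]$ be the product of the numbers of its literals. Define

$$\Pi(z_0):=1-\prod_{\mathcal C}(1-\pi_{\mathcal C}).$$

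If the formula is satisfiable, some $z_0$ gives $\pi_{\mathcal C}\leqslant1/(100J)$ for all clauses. If it is not, then for every $z_0$ the assignment given by the signs of the $a_i$ violates a clause, and this clause has $\pi_{\mathcal C}\geqslant1/8$. Thus

$$\min\Pi\leqslant\tfrac1{100}\ \text{ if the formula is satisfiable},\qquad\min\Pi\geqslant\tfrac18\ \text{ otherwise}. \tag{10}$$

The value $\Pi(z_0)$ is the last term of a sequence $z_j=P_j(z)$, $j=1,\dots,N$, of polynomial length. Each $P_j$ is one of

$$2a^2-1,\qquad aa',\qquad(1\pm a)/2,\qquad1-a, \tag{11}$$

where $a$ and $a'$ are among $z_0,\dots,z_{j-1}$. Let $z^*=z^*(z_0)$ be the vector of these exact values. Its components lie in $[-1,1]$.

Next, we turn this sequence into a quartic polynomial. Apply Lemma 9 with $D:=40N$ and a constant $\Lambda_0\geqslant1000$ specified below. Put $\omega:=\Lambda^{-3}$ and $\theta:=\omega^{3N}$. For $z_0\in[-1,1]$ and $z_1,\dots,z_N\in[-2,2]$, let

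$$E(z):=\sum_{j=1}^N\omega^j\big(z_j-P_j(z)\big)^2+\theta z_N.$$

On this box, the functions (11) have Lipschitz constant at most $8$ in the maximum norm. By induction, $\Delta:=\|z-z^*\|_\infty$ is at most $9^N\max_j|z_j-P_j(z)|$. Since $\omega\leqslant1/81$, it follows that

$$E(z)-\theta\,\Pi(z_0)\geqslant\omega^{2N}\Delta^2-\theta\Delta. \tag{12}$$

Both sides vanish at $z=z^*$. The right-hand side is always at least $-\theta/1000$, and it is at least $\theta$ when $\Delta\geqslant1/2$.

We now set $x_1:=z_0+2$ and express $x_1^2+E(z)$ in terms of blocks. By polarization, fourth powers of rational affine functions span the polynomials of degree at most four. For each $P$ in (11), fix representations

$$-2\zeta P(a,a')=\sum_{i\in I_1}c_i\lambda_i(\zeta,a,a')^4,\qquad P(a,a')^2=\sum_{i\in I_2}c_i\lambda_i(\zeta,a,a')^4,$$

where the $c_i$ are nonzero rationals and the $\lambda_i$ are affine with $|\lambda_i|\leqslant1$ on $[-2,2]^3$. Choose an integer constant $c$ such that, for each $P$, we have $\sum_i|c_i|\leqslant c$ and the quadratic part of $\sum_i|c_i|\lambda_i^2$ is at most $c(\zeta^2+a^2+a'^2)$. Both sums run over $I_1\cup I_2$. We take $\Lambda_0\geqslant64c^2$ and $\mu:=4c\Lambda$.

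Substituting $\zeta=z_j/\mu$ and multiplying the first representation by $\mu$, we obtain

$$\big(z_j-P_j(z)\big)^2=z_j^2+\sum_i\sigma_{ji}\,c_{ji}\,\lambda_{ji}(z)^4,$$

with $\sigma_{ji}=\pm1$ and $0<c_{ji}\leqslant\mu|c_i|$. Using a separate vector $y_{ji}$ with $\|y_{ji}\|_\infty\leqslant1$ for each term, define

$$\mathcal F(z,y):=Q(z)+\sum_{j,i}\omega^jc_{ji}\,G_{\sigma_{ji}}\big(\lambda_{ji}(z),y_{ji}\big),$$

$$Q(z):=x_1^2+\theta z_N+\sum_{j=1}^N\omega^jz_j^2-\Lambda\sum_{j,i}\omega^jc_{ji}\,\lambda_{ji}(z)^2.$$

The quadratic $Q$ is strictly convex. Indeed, if $P_j$ has the arguments $a$ and $a'$, the quadratic part subtracted for the index $j$ is at most

$$c\Lambda\mu\,\omega^j\big(z_j^2/\mu^2+a^2+a'^2\big)=\tfrac14\omega^jz_j^2+4c^2\Lambda^2\omega^j(a^2+a'^2).$$

A variable $z_i$ occurs as an argument only for $j>i$. Its total coefficient in the last terms is therefore at most $16c^2\Lambda^2\omega^{i+1}\leqslant\omega^i/4$. Hence the quadratic part of $Q$ is at least $\frac12\sum_{j=0}^N\omega^jz_j^2$.

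The blocks are convex and have moderate Hessians. Their $y$-Hessians have moderate inverses throughout the box, because the Hessians of $\varphi$ at any two points of $K$ agree up to a constant factor. Consequently, $\mathcal F$ is strongly convex, with a modulus whose reciprocal is moderate.

By (8), for every $z$,

$$\Big|\min_y\mathcal F(z,y)-x_1^2-E(z)\Big|\leqslant2\omega\mu c\,\Lambda^{-10N}\leqslant\frac\theta{1000}.$$

Together with (12), this shows that for each fixed $z_0$,

$$\Big|\min_{z_1,\dots,z_N,\,y}\mathcal F-x_1^2-\theta\,\Pi(z_0)\Big|\leqslant\frac{2\theta}{1000}. \tag{13}$$

It also shows that the minimizer has $\Delta<1/2$. Hence $|z_j|\leqslant3/2$ there, and $\|y\|_\infty\leqslant1/2$ by Lemma 9. By strong convexity, the values of $\mathcal F$ at points with the same $z_0$ and with some $|z_j|=2$ or $\|y\|_\infty=1$ exceed the minimum by a uniform margin whose reciprocal is moderate.

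It remains to bring $\mathcal F$ into the form (2). By symmetric elimination, $Q$ is an affine function plus a positive combination of squares of linear forms. In $Q$ and in the blocks, replace each square $L^2$ of an affine function by $\psi(\varrho L)/(\alpha\varrho^2)$, with $\varrho$ small. By (6), this changes the square by $O(\varrho|L|^3)$. Collect all affine terms in $f_0$, and round all coefficients to rational numbers, keeping the weights positive.

With polynomially many digits, the resulting function $f$ differs from $\mathcal F$ on the box by less than $\theta/1000$ and by less than one third of the above margin. The arguments of $\varphi$ remain in $K$, and the linear maps $A_i$ still have no common kernel. Moreover, $f>0$ by (13). Taking $x_1$, the $z_j/2$ for $j\geqslant1$, and $y$ as variables, we obtain an interior instance that satisfies Assumption 1. It has been constructed in polynomial time.

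For $h(x)=-x_1$, the estimate (13) gives

$$|r\,q(r)-\theta\,\Pi(r-2)|\leqslant\frac{3\theta}{1000}\qquad\text{for }1\leqslant r\leqslant3.$$

By (10), we have $\min q\leqslant\theta/50$ if the formula is satisfiable, and $\min q\geqslant\theta/25$ otherwise. The choice $\gamma=\epsilon=\theta/50$ completes the reduction. □

REMARK 10. By decreasing $\eta$ and $\varrho$, each argument of $\varphi$ can be kept exponentially close to $t^+$ or $t^-$. The hard instances then satisfy $f''(x)\preceq(1+2^{-N})f''(\tilde x)$ for all $x,\tilde x\in\mathcal S$. Thus hardness occurs for numerators whose Hessian is almost constant, although interior instances with a constant Hessian are easy.

## 4. Conclusions

We classified the interior instances of the single-ratio problem according to the analytic convex function from which the numerator is built. Under (A) or (B), the fourth derivative of $rq(r)$ has constant sign, and the global minimum can be approximated in time polynomial in the coding length and $\log(1/\epsilon)$. In every other case, the problem is $\mathcal{NP}$-complete, although the data are analytic and no convex subproblem has an active inequality constraint.

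The reduction uses binary coefficients, an exponentially small tolerance, and an unbounded number of variables. The polynomial-time result is restricted to one ratio and an affine function $h$. Its extension to several ratios remains open, as does a complete classification of non-analytic functions, such as $|t|^3$ on an interval around the origin.
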